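# Least gain of inverse-free feedback linearization control and its dependence on the number of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**: The inverse-free feedback linearization controller solves the implicit control equation by a gradient flow. We ask how much gain it needs, and whether the answer depends on the number of inputs. The plants are square and non-affine, with a common relative degree r, no zero dynamics, and global bounds on the state Jacobian and the inverse input Jacobian. All channels have the same target dynamics. An explicit threshold is given above which every such plant is globally stabilized. With four or more inputs it is exact: below it, some smooth time-invariant plant has a periodic orbit. For r ≤ 3 it is exact from two inputs on. For every r ≥ 4 there are designs in which three inputs need strictly less gain than four. For real target poles and state-independent input maps, the single-input threshold is also found, and it is less than 2/π times the multi-input one.

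## 1 Introduction

Feedback linearization of a non-affine plant leads to an implicit equation v(x,u) = z for the control. Zhang, Liao, Chen and He [1] solve this equation dynamically. For set-point control they propose the inverse-free law

$$\dot u=-K_s\left(\frac{\partial v}{\partial u}\right)^{T}(v-z). \tag{1}$$

Related fast dynamics were analyzed earlier through Tikhonov's theorem [2][3], which applies when the gain is large enough.

The least admissible gain is not determined in these works. Theorem 2 of [1] offers an explicit condition, but it is not sufficient as stated. For ÿ = u and z = −4y − ẏ it reads K_s ≥ 1, while K_s = 2 gives the unstable polynomial s³ + 2s² + 2s + 8.

The closest exact results concern other loops. Zhao [4] finds the exact PI and PID gain regions for first- and second-order plants with strongly monotone input maps. Those regions are the same for all m ≥ 2 inputs, and linear plants are the worst cases. Neither property holds in general for controller (1). Kharitenko and Scherer [5] prove that the discrete-time O'Shea–Zames–Falb test becomes exact when the loop is lifted to arbitrarily high dimension, and Kharitenko [6] gives stable systems for which that test fails. Here the dimension that guarantees exactness is identified: it is four, whatever the order of the plant.

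Our sufficiency proof is a standard frequency-domain argument [7][8]. The main work is necessity, since the matrix in Eq. (1) must be the Jacobian of one globally defined map. We construct this map using two ideas of Gromov, convex integration and local flexibility [9][10]. The single-input result uses Popov's method and is related to the clockwise property of Nyquist plots [11][12].

We first define the threshold and prove stability above it. Then we construct oscillating plants below it. Finally we treat three inputs and one input, and give design formulas.

## 2 Inverse-free control for non-affine systems

### 2.1 Controller and plant class

Consider

$$y^{(r)}=v(x,u),\qquad x=(y,\dot y,\dots,y^{(r-1)}),\qquad y,u\in\mathbb R^m, \tag{2}$$

with v smooth and set point y = 0. Fix a Hurwitz polynomial $p(s)=s^r+a_{r-1}s^{r-1}+\dots+a_0$. With D = d/dt, write

$$z=-\sum_{j<r}a_jy^{(j)},\qquad w=y^{(r)},\qquad h=w-z=p(D)y,\qquad X=(x,w).$$

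Both h and ẋ are linear functions of X. Let J = ∂v/∂u and $L=\mathrm{diag}(\ell_0I,\dots,\ell_{r-1}I)$, where ℓ_j ≥ 0 are given.

**Assumption 1**: $JK_sJ^T\succeq\kappa I$ everywhere, with κ > 0 and K_s constant, symmetric and positive definite.

**Assumption 2**: $|(\partial v/\partial x)\xi|\le|L\xi|$ everywhere, for all ξ.

We call κ the gain. The substitution $u=K_s^{1/2}\tilde u$ reduces K_s to I, and we assume K_s = I from now on. Denote the class of plants by $\mathcal P_m(\kappa)$.

By Hadamard's theorem, a smooth map of $\mathbb R^m$ with bounded inverse Jacobian is a diffeomorphism. Hence the closed loop has a unique equilibrium (0,u_*), and

$$\sqrt\kappa\,|u-u_*|\le|v(x,u)-v(x,u_*)|\le|w|+|Lx|. \tag{3}$$

The *least gain* κ_m is the infimum of those κ for which this equilibrium is globally asymptotically stable for every plant in $\mathcal P_m(\kappa)$.

Since $\dot w=(\partial v/\partial x)\dot x-JJ^Th$, every solution satisfies

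$$\langle h,\dot w\rangle+\kappa|h|^2\le|h|\,|L\dot x|. \tag{4}$$

Define

$$G(\omega)=\frac{(i\omega)^r}{p(i\omega)},\qquad \varphi(\omega)=\omega\,\mathrm{Im}\,G(\omega),\qquad \psi(\omega)=\frac{\sum_j\ell_j^2\omega^{2j+2}}{|p(i\omega)|^2}.$$

The functions φ and ψ are even, rational and continuous on [0,∞]. They vanish at 0, and $\varphi(\infty)=a_{r-1}$, $\psi(\infty)=\ell_{r-1}^2$. The threshold is

$$\kappa^*=\max_{\substack{\omega_1,\omega_2\in[0,\infty]\\ \theta\in[0,1]}}\Big(\bar\varphi+\sqrt{\bar\psi}\Big),\qquad
\begin{aligned}\bar\varphi&=\theta\varphi(\omega_1)+(1-\theta)\varphi(\omega_2),\\ \bar\psi&=\theta\psi(\omega_1)+(1-\theta)\psi(\omega_2).\end{aligned} \tag{5}$$

It does not depend on m.

### 2.2 Stability analysis

When L = 0 we put τ = 0 below and omit all terms containing 1/τ.

**Lemma 1**: There are numbers τ and μ, with τ > 0 if L ≠ 0, and a real polynomial q of degree at most r, such that

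$$\kappa^*=\mu+\frac\tau2,\qquad |p(i\omega)|^2\Big(\mu-\varphi-\frac{\psi}{2\tau}\Big)=|q(i\omega)|^2. \tag{6}$$

The frequency 0 has no weight in a maximizer of Eq. (5). If r ≤ 3 or L = 0, the maximum is attained with ω₂ = ∞.

**Proof**: Maximize f + √g over the convex hull of the plane curve (φ,ψ). A maximizer lies on the boundary, so it is a convex combination of two points of the curve. Thus the maximum is κ*.

If L = 0, one frequency suffices, and we take μ = κ* = max φ. If L ≠ 0, then $\bar\psi>0$ at a maximizer, because √g has infinite slope at 0. Set $\tau=\sqrt{\bar\psi}$ and μ = κ* − τ/2. First-order optimality gives φ + ψ/(2τ) ≤ μ, with equality at each frequency of positive weight.

In both cases the left side of the second identity in Eq. (6) is a nonnegative even polynomial of degree at most 2r. Spectral factorization gives q. Since μ ≥ φ(∞) > 0, we have q(0) ≠ 0. For r ≤ 3, q has at most one root iω with ω > 0, so at most one finite frequency carries weight. □

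**Lemma 2** [8]: Let $\mathcal Q=\sum_{j,k\le r+1}c_{jk}\langle y^{(j)},y^{(k)}\rangle$ have real coefficients. If its symbol $\mathrm{Re}\sum c_{jk}(i\omega)^j(-i\omega)^k$ vanishes identically, then $\mathcal Q=\dot V$ for a quadratic form V in $(y,\dots,y^{(r)})$.

Indeed, integration by parts preserves the symbol and reduces 𝒬 to a combination of the terms $|y^{(j)}|^2$.

**Theorem 1**: If κ > κ*, controller (1) globally asymptotically stabilizes every plant in $\mathcal P_m(\kappa)$, for every m. Moreover, X decays exponentially, with constants independent of the plant.

**Proof**: Lemma 2 and Eq. (6) give a quadratic form V(X) with

$$\dot V=\langle h,\dot w\rangle+\mu|h|^2-\frac{|L\dot x|^2}{2\tau}-|q(D)y|^2 .$$

By Eq. (4), for any κ > 0 and any plant in $\mathcal P_m(\kappa)$,

$$\dot V\le(\kappa^*-\kappa)|h|^2-R,\qquad R=|q(D)y|^2+\frac{(\tau|h|-|L\dot x|)^2}{2\tau}. \tag{7}$$

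Apply this to $v=\sqrt k\,u$, with k > κ* so large that $s^{r+1}+kp(s)$ is Hurwitz. We get $V(X(0))\ge(k-\kappa^*)\int_0^\infty|h|^2dt$. If h ≡ 0, then $y^{(r+1)}=0$ and p(D)y = 0, so y ≡ 0. Hence V is positive definite.

We have $\dot x=A_cx+Bh$ with A_c Hurwitz, so some P ≻ 0 satisfies $\frac{d}{dt}x^TPx\le-|x|^2+C|h|^2$. For κ > κ* and small ε, the derivative of V + εxᵀPx is therefore bounded by a negative-definite form in X. Eq. (3) bounds u and completes the proof. □

## 3 Worst-case plant design

### 3.1 From a periodic signal to a plant

The first lemma bends a linear plant in a thin tube around a closed curve. It uses the logarithmic cutoff of the local flexibility method [10].

**Lemma 3**: Let y be smooth and T-periodic, c > √κ, and u = w/c. Let E(t) be a smooth T-periodic m × rm matrix with ‖E‖ < 1, and put d = ELẋ. Suppose that Γ = (Lx,u) embeds the circle ℝ/Tℤ and that

$$|\dot u|^2=\langle h,d-\dot w\rangle>\kappa|h|^2,\qquad |d|<(c-\sqrt\kappa)|\dot u|. \tag{8}$$

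Then (x,u) solves Eqs. (1) and (2) for some plant in $\mathcal P_m(\kappa)$. This plant equals cu whenever (Lx,u) is outside a prescribed neighborhood of Γ.

**Proof**: Let 𝒪 be the open set of block matrices [E′, J′] with ‖E′‖ < 1 and $\sigma_{\min}(J')>\sqrt\kappa$. We first deform the Jacobian along Γ within 𝒪.

Put $e=\dot u/|\dot u|$ and $b=\dot w-\lambda d$ for λ ∈ [0,1]. Eq. (8) gives $\langle e,b\rangle>\sqrt\kappa|\dot u|$. For ε > 0 and a vector α with $\langle\alpha,b\rangle=|\dot u|$, set

$$S=e\alpha^T+\varepsilon\Big(I-\frac{be^T}{\langle e,b\rangle}\Big).$$

The bracket is the projection onto $e^\perp$ along b. Hence S is invertible, $Sb=\dot u$, and $S^Te=\alpha$. Start from λ = 0, α = e/c, ε = 1/c, where S = I/c, and make three moves.

1. Decrease ε to a small ε₀ > 0. The norm of S does not exceed 1/c.
2. Increase λ to 1, with $\alpha=|\dot u|e/\langle e,b\rangle$.
3. Move α along a segment to $-h/|\dot u|$. Eq. (8) shows that $\langle\alpha,b\rangle=|\dot u|$ is preserved.

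In the last two moves $|\alpha|<\kappa^{-1/2}$. By compactness, $\|S\|<\kappa^{-1/2}$ throughout if ε₀ is small. After reparametrization, $\mathcal J_s(t)=[\lambda E,S^{-1}]$, 0 ≤ s ≤ 1, is a smooth compact family in 𝒪 with

$$\mathcal J_0=[0,cI],\qquad \mathcal J_s\dot\Gamma=\dot w .$$

The second block J of 𝒥₁ satisfies $\dot u=-J^Th$.

Write the points of a tubular neighborhood as Γ(t) + ν with $\nu\perp\dot\Gamma(t)$. For small δ, choose a smooth χ: [0,∞) → [0,1] that equals 1 near 0, vanishes for ρ ≥ δ, and satisfies |ρχ′(ρ)| ≤ δ. A slowly varying function of log ρ does this. Define

$$F(\Gamma(t)+\nu)=\mathcal J_0\,(\Gamma(t)+\nu)+\big(\mathcal J_{\chi(|\nu|)}(t)-\mathcal J_0\big)\nu ,$$

and let F be the linear map 𝒥₀ outside the tube. Since $(\mathcal J_s-\mathcal J_0)\dot\Gamma=0$, differentiation gives

$$DF=\mathcal J_{\chi(|\nu|)}(t)+O\big(|\nu|+|\nu||\chi'(|\nu|)|\big).$$

The error is O(δ), so DF ∈ 𝒪 everywhere for small δ. On Γ we have F = w and DF = 𝒥₁. The plant v(x,u) = F(Lx,u) has the required properties. □

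The next lemma, proved by convex integration, shows that a strict form of Eq. (4) is all that is needed.

**Lemma 4**: Let m ≥ 2 and L ≠ 0. Suppose that a smooth T-periodic signal y⁰ satisfies

$$\langle h,\dot w\rangle+\kappa|h|^2<|h|\,|L\dot x|\qquad\text{for all }t. \tag{9}$$

Then some plant in $\mathcal P_m(\kappa)$ has both a nonconstant periodic closed-loop solution and a locally exponentially stable equilibrium.

**Proof**: The superscript 0 marks quantities belonging to y⁰. Eq. (9) forces h⁰ ≠ 0. Fix j with ℓ_j > 0. After a small perturbation preserving Eq. (9), we may assume that the derivatives $y^{(j)}$ and $y^{(j+1)}$ of y⁰ never vanish, and that $(y^{(j)},w)$ is injective on the circle. This follows from multijet transversality [13]: the excluded coincidences have codimension m > 1 at one time and 2m > 2 at a pair of times.

Let 𝒜 be the open set of pairs (X,W) such that

$$\frac{|W|^2}{c^2}>\kappa|h|^2,\qquad \Big|\frac{|W|^2}{c^2}+\langle h,W\rangle\Big|<|h||L\dot x|,\qquad |L\dot x|<(c-\sqrt\kappa)\sqrt\kappa\,|h|. \tag{10}$$

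If a signal has (X,ẇ) ∈ 𝒜 at all times, then Eq. (8) and ‖E‖ < 1 hold with

$$d=\frac{|\dot u|^2+\langle h,\dot w\rangle}{|h|^2}\,h,\qquad E=\frac{d\,(L\dot x)^T}{|L\dot x|^2}.$$

We construct such a signal. Choose a smooth periodic β(t) with

$$|\beta|<|h^0||L\dot x^0|,\qquad \beta>\langle h^0,\dot w^0\rangle+\kappa|h^0|^2 .$$

Fix c so large that $s^{r+1}+c^2p$ is Hurwitz, the last inequality of Eq. (10) holds along X⁰, and ẇ⁰ lies strictly inside the sphere

$$|W|^2/c^2+\langle h^0,W\rangle=\beta .$$

Let n(t) be a smooth periodic unit vector orthogonal to h⁰. For m = 2, rotate h⁰. For m ≥ 3, project a fixed vector that is never parallel to h⁰.

For ϑ ∈ [0,π], the ray from ẇ⁰ in the direction $n\cos\vartheta-(h^0/|h^0|)\sin\vartheta$ meets the sphere at a point $W_\vartheta(t)$, which is smooth in (ϑ,t). Because $\langle h^0,W_\vartheta\rangle\le\langle h^0,\dot w^0\rangle$, the pairs $(X^0,W_\vartheta)$ form a compact subset of 𝒜. Also $\dot w^0=\lambda W_0+(1-\lambda)W_\pi$ for a smooth λ(t) ∈ (0,1).

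Let η be a smooth monotone step from 0 to 1, and put

$$\vartheta(t,\sigma)=\pi\,\eta\big((\cos\pi\lambda(t)-\cos\sigma)/\varepsilon\big).$$

As ε → 0, the σ-mean $\bar W(t)$ of $W_{\vartheta(t,\sigma)}(t)$ tends uniformly to ẇ⁰. Let Y(t,σ) be the zero-mean periodic (r+1)-fold primitive in σ of $W_{\vartheta(t,\sigma)}-\bar W$. For N a large multiple of 2π/T, set

$$y=y^0+N^{-r-1}Y(t,Nt).$$

Then

$$X=X^0+O(1/N),\qquad \dot w=W_{\vartheta(t,Nt)}+(\dot w^0-\bar W)+O(1/N).$$

Taking ε small and then N large gives (X,ẇ) ∈ 𝒜.

As N → ∞, $y^{(j)}$ converges in C¹ to an immersion, so it is injective on intervals of a fixed length. The pair $(y^{(j)},w)$ converges uniformly to an injective map. Thus Γ is an embedding for large N, and Lemma 3 applies. Finally, Lx ≠ 0 on Γ, so the plant can be taken equal to cu near the origin. The origin is then locally exponentially stable. □

### 3.2 Exactness of the threshold

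**Theorem 2**: Suppose that either

(a) m ≥ 4, or

(b) m ≥ 2 and the maximum in Eq. (5) is attained with ω₂ = ∞, as happens whenever r ≤ 3 or L = 0.

Then for each κ ∈ (0,κ*), some plant in $\mathcal P_m(\kappa)$ has a nonconstant periodic closed-loop solution. Consequently **κ_m = κ\***.

**Proof**: We identify coordinate planes with ℂ and set unused coordinates to zero. Inner products remain real.

*The case L = 0.* Choose ω ∈ (0,∞) with φ(ω) > κ, and let $y=e^{i\omega t}/p(i\omega)$. Then |h| = 1, −⟨h,ẇ⟩ = φ(ω), and w traces a circle. Lemma 3 applies with E = 0 and $c=|\dot w|/\sqrt{\varphi(\omega)}\ge\sqrt{\varphi(\omega)}$.

For L ≠ 0, it suffices by Lemma 4 to satisfy Eq. (9).

*Case (a).* By continuity, there are positive rational ω₁, ω₂ and a weight θ with $\bar\varphi+\sqrt{\bar\psi}>\kappa$. The signal

$$y=\Big(\sqrt\theta\,\frac{e^{i\omega_1t}}{p(i\omega_1)},\ \sqrt{1-\theta}\,\frac{e^{i\omega_2t}}{p(i\omega_2)}\Big)\in\mathbb C^2$$

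is periodic. At all times |h| = 1, $-\langle h,\dot w\rangle=\bar\varphi$ and $|L\dot x|^2=\bar\psi$. Thus Eq. (9) holds.

*Case (b).* By Lemma 1, we may take a maximizer with weight θ ∈ [0,1] at some ω ∈ (0,∞) and weight 1 − θ at ∞. Write G = G(ω).

Let H be a smooth 2π-periodic complex function with |H| = 1 and mean H₀. Let ρ be a smooth real 2π-periodic function. For N a large multiple of ω, let y be the periodic solution of p(D)y = h, where

$$h=\big(1+\rho(Nt)/N\big)H(Nt)\,e^{i\omega t}.$$

As N → ∞, h converges weakly in L² to $h^0=H_0e^{i\omega t}$. The periodic solution operator h ↦ x is compact from L² to C⁰. Hence x converges uniformly to the state of $y^0=h^0/p(i\omega)$.

With Z = (G − 1)H₀, it follows that $w=(H(Nt)+Z)e^{i\omega t}+o(1)$. Therefore, uniformly in t,

$$-\langle h,\dot z\rangle=f_H(Nt)+o(1),\qquad |L\dot x|^2=g_H(Nt)+o(1),$$

where

$$\begin{aligned}f_H&=\big\langle H,\,-i\omega Z+a_{r-1}(H-H_0)\big\rangle,\\ g_H&=|H_0|^2\psi(\omega)+\ell_{r-1}^2\big(1-|H_0|^2+2\langle H-H_0,Z\rangle\big).\end{aligned} \tag{11}$$

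The mean of f_H is $|H_0|^2\varphi(\omega)+(1-|H_0|^2)a_{r-1}$.

Take a chord of the unit circle through √θ and orthogonal to G − 1. Evaluate Eq. (11) at a step function H whose values are the endpoints of this chord and whose mean is √θ. If θ = 1, use H ≡ 1. Then $g_H\equiv\bar\psi$, and $f_H+\sqrt{g_H}$ has mean κ*.

A smooth unimodular H that is close enough in L¹ therefore gives a mean κ′ > κ. Fix this H and choose ρ with $\rho'=f_H+\sqrt{g_H}-\kappa'$. Since $\dot w=\dot h+\dot z$ and $\langle h,\dot h\rangle=\rho'(Nt)+o(1)$, we obtain

$$|h||L\dot x|-\langle h,\dot w\rangle=\kappa'+o(1),\qquad |h|=1+o(1).$$

Eq. (9) holds for large N. Theorem 1 gives the opposite bound κ_m ≤ κ*. □

## 4 Further discussion

### 4.1 Three inputs

Case (a) uses two orthogonal planes. We now show that the fourth input cannot be dispensed with.

**Theorem 3**: Let r ≥ 4 and let all roots of p be real. There are ℓ₀,…,ℓ_{r−1} > 0 for which κ_m < κ₄ for m = 1, 2, 3.

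**Proof**: *Choice of L.* As a polynomial in ω², |p(iω)|² has positive coefficients. Fix μ so large that (μ − φ)|p(iω)|² also has r + 1 positive coefficients. In particular, μ > φ on [0,∞]. For large Ω, put

$$q(s)=\sqrt\mu\,a_0\Big(1+\frac{s^2}{\Omega^2}\Big)\Big(1+\frac{s^2}{4\Omega^2}\Big)\Big(1+\frac s\Omega\Big)^{r-4},$$

and define the polynomial Λ by

$$\Lambda(\omega^2)=(\mu-\varphi)|p(i\omega)|^2-|q(i\omega)|^2=\sum_{j<r}\gamma_j\omega^{2j+2}.$$

The nonconstant coefficients of q tend to zero as Ω → ∞, so all γ_j are positive. Set

$$\tau=2\mu-\varphi(\Omega)-\varphi(2\Omega),\qquad \ell_j^2=2\tau\gamma_j .$$

The second identity of Eq. (6) holds, and ψ(Ω) + ψ(2Ω) = 2τ². The inequality $\sqrt{\bar\psi}\le\tau/2+\bar\psi/(2\tau)$ gives κ* ≤ μ + τ/2, and equal weights at Ω and 2Ω give equality. Hence Eq. (7) holds with these τ and q, and V is positive definite.

*Nonvanishing coefficients.* For a real signal $y=\sum c_ke^{s_kt}$,

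$$\tau^2|h|^2-|L\dot x|^2=\sum_{k,l}Q(s_k,s_l)\,c_k^Tc_l\,e^{(s_k+s_l)t},\qquad Q(s,s')=\tau^2p(s)p(s')-2\tau\Lambda(ss'). \tag{12}$$

For large Ω, Q is nonzero at the following pairs.

- Let s, s′ ∈ {±iΩ, ±2iΩ} with s + s′ ≠ 0. Then Λ(ss′) is real, while $p(s)p(s')=(ss')^r\big(1+a_{r-1}(1/s+1/s')+O(\Omega^{-2})\big)$ is not.
- Let s′ = −s in the same set. Then $Q=\pm\tau|p(s)|^2(\varphi(\Omega)-\varphi(2\Omega))$. This is nonzero because the nonconstant rational function φ is eventually strictly monotone.
- Since $\varphi(\omega)=a_{r-1}+O(\omega^{-2})$, we have $Q(-\Omega,-\Omega)=-4\tau(\mu-a_{r-1})a_{r-1}\Omega^{2r-1}(1+o(1))$.

*Rigidity.* We claim that for m ≤ 3, R = 0 on an interval implies y = 0. If R = 0, then q(D)y = 0, so

$$y=2\,\mathrm{Re}\,(c_1e^{i\Omega t}+c_2e^{2i\Omega t})+e^{-\Omega t}b(t)$$

with b a real vector polynomial. The left side of Eq. (12) vanishes on the interval, hence on ℝ by analyticity. Letting t → ∞ shows that it also vanishes for the periodic part alone.

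The coefficients at the frequencies Ω, 2Ω, 3Ω and 4Ω give

$$\bar c_1^Tc_2=c_1^Tc_1=c_1^Tc_2=c_2^Tc_2=0 .$$

Thus Re c₁, Im c₁, Re c₂ and Im c₂ are mutually orthogonal, with |Re c_k| = |Im c_k|. In dimension at most three, one of c₁, c₂ must vanish. The constant term of Eq. (12) then forces the other to vanish. Finally, a leading term $b_kt^k$ of b would contribute the leading term $Q(-\Omega,-\Omega)|b_k|^2t^{2k}e^{-2\Omega t}$. Hence b = 0, which proves the claim.

*A uniform margin.* For m ≤ 3 there is ε > 0 such that

$$\int_0^1R\,dt\ge\varepsilon\int_0^1|X|^2dt\qquad\text{for all }y\in H^r(0,1). \tag{13}$$

Otherwise, take a sequence of unit norm in $H^r$ with ∫R → 0. A subsequence converges in $H^{r-1}$. Since q has degree exactly r and q(D)y → 0 in L², it converges in $H^r$. The limit has unit norm and R = 0, contradicting the claim.

For κ slightly below κ*, Eqs. (7) and (13) give constants C, ε′ > 0 with

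$$\dot V\le CV,\qquad V(t+1)-V(t)\le-\varepsilon'\int_t^{t+1}V\le-\varepsilon'e^{-C}V(t+1).$$

So V decays exponentially for every plant in $\mathcal P_m(\kappa)$. With Eq. (3), this gives κ_m < κ* = κ₄. □

### 4.2 One input

Let $p=\prod_j(s+\lambda_j)$ with all λ_j > 0. For r ≥ 2, define ω₀ and κ_lin by

$$\sum_j\arctan(\lambda_j/\omega_0)=\pi/2,\qquad \kappa_{\rm lin}=\omega_0|G(\omega_0)|.$$

For r = 1, put κ_lin = 0.

**Theorem 4**: If L = 0 and all roots of p are real, then $\kappa_1=\kappa_{\rm lin}<\frac2\pi a_{r-1}$. The constant 2/π cannot be lowered uniformly in r.

**Proof**: Write F = iωG and fix κ > κ_lin. We first find κ₀ < κ and β₀ > 0 such that

$$\kappa_0+\mathrm{Re}\,F+\beta_0\,\omega\,\mathrm{Im}\,F\ge0\qquad(\omega>0). \tag{14}$$

For r = 1, the last two terms sum to $\omega^2(\beta_0\omega^2-\lambda_1)/(\lambda_1^2+\omega^2)\ge-1/\beta_0$. A large β₀ suffices.

For r ≥ 2, put $\theta_j=\arctan(\lambda_j/\omega)$ and δ = Σθ_j − π/2 > −π/2. Then $F=-|F|e^{i\delta}$ with $|F|=\omega\prod\cos\theta_j$, and

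$$-\frac{d\log|F|}{d\delta}=\omega\beta(\omega),\qquad \beta(\omega)=\frac{1+\sum\sin^2\theta_j}{\sum\lambda_j\cos^2\theta_j}.$$

Both β and δ decrease with ω. Take κ₀ = κ_lin and β₀ = β(ω₀). For ω′ between ω and ω₀, the product ω′β(ω′) is at least ωβ₀ if δ > 0, and at most ωβ₀ if δ < 0. Integrating, with c = ωβ₀, gives

$$\kappa_0/|F|\ge e^{c\delta}\ge\cos\delta+c\sin\delta .$$

For δ ≥ 0, the last inequality follows from $e^{c\delta}\ge1+c\delta$. On [−π/2,0] it holds because $e^{-c\delta}(\cos\delta+c\sin\delta)$ is increasing there. This proves Eq. (14).

Eq. (14) excludes imaginary roots of $s^{r+1}+kp$ for k > κ₀. This polynomial is Hurwitz for large k, hence also for k = κ.

For a plant in $\mathcal P_1(\kappa)$ we have ẇ = −g(w)h with g ≥ κ. Put $\sigma=\int_0^wd\xi/g(\xi)$, so that $\dot\sigma=-h$ and σw ≥ κσ². With a_r = 1, define Y by

$$a_0Y=-\sigma-\sum_{j=1}^ra_jy^{(j-1)} .$$

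Then Ẏ = y, p(D)Y = −σ and $w=Y^{(r+1)}$. Spectral factorization of Eq. (14) and Lemma 2 give a quadratic form V₀(Y,x) with $\dot V_0\le\kappa_0\sigma^2-(\sigma+\beta_0\dot\sigma)w$. Therefore

$$U=V_0+\beta_0\int_0^w\frac{\xi\,d\xi}{g(\xi)}\qquad\text{satisfies}\qquad\dot U\le-(\kappa-\kappa_0)\sigma^2 .$$

Moreover U ≥ V₀ + β₀κσ²/2. The right side is the function U of the stable linear plant g ≡ κ, so it is positive definite in (Y,x), by the argument used in Theorem 1.

Thus U(0) bounds (Y,x), and ẇ = −g(w)(w − z) gives |w| ≤ max(|w(0)|, sup|z|). This proves boundedness and stability. Since σ ∈ L² has a bounded derivative, σ → 0. Hence w → 0, and p(D)Y = −σ gives x → 0. So κ₁ ≤ κ_lin.

For r ≥ 2, the plant $v=\sqrt{\kappa_{\rm lin}}\,u$ has closed-loop poles ±iω₀, which gives equality. Also π/2 < Σλ_j/ω₀, so $\kappa_{\rm lin}<\omega_0<2a_{r-1}/\pi$. For p = (s+1)^r,

$$\frac{\kappa_{\rm lin}}{a_{r-1}}=\frac1r\cot\frac{\pi}{2r}\,\cos^r\frac{\pi}{2r}\longrightarrow\frac2\pi .\qquad\square$$

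## 5 Design formulas and examples

**Corollary 1**: Let m ≥ 2, ℓ_{r−1} = ℓ, and ℓ_j = 0 for j < r − 1.

(a) If every root of p is real or has damping ratio at least 1/√2, then $\kappa_m=a_{r-1}+\ell$.

(b) If r = 2 and the damping ratio is ζ < 1/√2, then $\kappa_m=a_1M^2+\ell M$, where $M=1/(2\zeta\sqrt{1-\zeta^2})$.

**Proof**: Here ψ = ℓ²|G|². Factor G into terms G_k of the form s/(s+b_k) or s²/(s²+b_ks+c_k), evaluated at s = iω. Each satisfies ω Im G_k = b_k|G_k|², and Σb_k = a_{r−1}.

In case (a), |G_k| ≤ 1. Hence |Im G| ≤ Σ|Im G_k|, which gives φ ≤ a_{r−1} and ψ ≤ ℓ². Both bounds are attained at ∞. In case (b), φ = a₁|G|² and ψ both peak where |G| takes its maximum M. Theorem 2(b) applies in each case. □

Table 1 lists some values for L = 0. A linear plant then decouples along the eigenvectors of JJᵀ. So linear plants with any number of inputs are stable for κ > κ₁, and for gains strictly between the two columns every destabilizing plant is nonlinear.

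Table 1. Least gains for L = 0

| p(s) | one input | two or more inputs |
|---|---|---|
| s + 1 | 0 | 1 |
| (s + 1)² | 1/2 | 2 |
| (s + 1)³ | 9/8 | 3 |
| (s + 1)^r, r → ∞ | ∼ 2r/π | r |

The aircraft outer loop of [1] has m = 3 and r = 2. Integral action gives r = 3, with the integrated error as output. For constant air density, equal gains on the three axes and a constant-velocity reference, its error dynamics have the structure of Corollary 1. The aircraft does not satisfy the assumptions globally, and the necessity statements concern the class of plants and not a particular airframe.

## 6 Conclusion

For the plants (2) under Assumptions 1 and 2, the least gain of the inverse-free controller is given by Eq. (5) whenever there are at least four inputs. The same formula holds from two inputs on if the relative degree is at most three or the input map is independent of the state. At each higher relative degree, there are designs where a fourth input strictly raises the required gain. The exact values of κ₂ and κ₃ outside Theorem 2(b), and of κ₁ outside Theorem 4, are not determined here.
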